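# A SQUARE-ROOT LAW FOR STATIONARY POLICIES IN FINITE APPROXIMATIONS OF CONSTRAINED AVERAGE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Xiong bounded the error of a finite-state approximation to a continuous-time Markov decision process with $p$ average constraints by comparing the two models under all randomized stationary policies. Under their assumptions, we determine how far this class of test policies can be reduced by limiting randomization. Deterministic policies suffice for the optimal value, but not for computing a stationary policy. Suppose that the models agree within $\varepsilon$ under every stationary policy with at most $k$ randomizations. For normalized criteria, a fixed Slater margin and equal constraint levels, the least worst-case loss of a stationary policy computed from the finite model has order $1$ if $k=0$, order $\sqrt\varepsilon$ if $1\le k<p$, and order $\varepsilon$ if $k\ge p$. The constants depend only on $p$. The lower bounds come from truncations of a two-action queue with catastrophes. The square-root rate is attained by rounding an optimal policy of the finite model. Without rounding, the loss can have order one even when $k=p-1$.

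**Keywords** continuous-time Markov decision processes; constrained average criteria; finite-state approximation; randomized policies; lower bounds

**2020 Mathematics Subject Classification** 90C40; 60J27

## 1 Introduction

A constrained Markov decision process with infinitely many states is usually solved through a finite model. Such a model is commonly judged by how well it predicts the performance of a class of test policies. Optimal policies of constrained problems have to randomize, although $p$ randomizations suffice for $p$ constraints [1, 12]. This raises the question of how much randomization the test policies need.

For discrete time, Altman and Shwartz [2] studied the sensitivity of finite constrained models. Approximations of infinite models were developed in [1, 4, 7, 13], and Saldi [13] obtained rates for both values and policies under Lipschitz conditions on the data. The work closest to our question is that of Grimm et al. [8] on unconstrained discounted models. They showed that a model which is exact for all deterministic policies suffices for optimal planning. They also showed, by a three-state example, that such a model need not be exact for randomized policies [8, Corollary 1 and Proposition 5]. Kiefer and Tang [10] found a related gap for distances between labelled processes. Matching the values of a class of policies is also used as a criterion for learning simulators [6].

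For continuous-time Markov decision processes (CTMDP), Prieto-Rumeau and Hernández-Lerma [11] proved that the average rewards of finite models converge uniformly over deterministic policies. Guo and Zhang [9] treated discounted constraints. For average constraints, Zhang and Xiong [14, proof of Theorem 4.1] obtained

$$|J_n^*-J_\infty^*|\le \epsilon_1(n)+[\epsilon_1(n)+\epsilon_2(n)]\frac{2B}{\theta-\delta}\quad\text{if }\epsilon_1(n)+\epsilon_2(n)\le\delta<\theta. \tag{1.1}$$

Here $B$ bounds the criteria, $\theta$ is a Slater margin, $\epsilon_2(n)$ is the error in the constraint levels, and $\epsilon_1(n)$ is the largest discrepancy between the models over *all* randomized stationary policies. They also used $\epsilon_1(n)$ to prove that limits of optimal stationary policies are optimal.

We replace $\epsilon_1(n)$ by the discrepancy $\epsilon^{[k]}(n)$ over stationary policies with at most $k$ randomizations. The *loss* of a policy is the larger of its suboptimality and its constraint violation in the original model. Under the assumptions of [14] we prove three results.

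1. The error in the optimal value is controlled by $\epsilon^{[0]}(n)$ in place of $\epsilon_1(n)$ (Theorem 4.1). For a fixed queue, this can improve the exponent of the convergence rate in (1.1) by any prescribed factor (Example 4.1).

2. Let $B=1$, $\theta=1/14$ and $\epsilon_2(n)=0$. Given that $\epsilon^{[k]}(n)\le\varepsilon$, the least worst-case loss of a stationary policy computed from the finite model is, up to constants depending on $p$,
$$1\quad(k=0),\qquad \sqrt\varepsilon\quad(1\le k<p),\qquad \varepsilon\quad(k\ge p).$$
This is our main result (Theorem 4.2). Only the first and the $p$-th randomization improve the order. The upper bounds do not involve the number of states, the rates or the mixing times.

3. An exactly optimal stationary policy of the finite model can have loss of order one however small $\epsilon^{[p-1]}(n)>0$ is. On the other hand, $\epsilon^{[p]}(n)\le C_p\chi_n\epsilon^{[1]}(n)$, where $\chi_n$ is the largest factor by which a change of policy alters a stationary probability of the finite model. For $p\ge2$ the linear dependence on $\chi_n$ is sharp (Theorem 4.3).

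The case $k=0$ is a constrained counterpart of the observations in [8]. We know of no earlier result for $1\le k<p$. Our standard tools are the Markov chain tree theorem [5], reduced costs of linear programs, and the extreme point argument of [12].

Section 2 describes the models. Section 3 compares two models on a face of the occupation polytope and analyses the queue behind the lower bounds. Section 4 contains the theorems.

## 2 The Models

**Notation** Let $\overline{\mathbb N}=\{1,2,\dots\}\cup\{\infty\}$. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for the $\ell^1$ norm, and $I_C$ for the indicator of a set $C$.

As in [14], consider

$$\mathcal M_n=\{S_n,(A(i),i\in S_n),q_n(\cdot|i,a),r_n,(c_n^l,d_n^l,1\le l\le p),\gamma_n\},\qquad n\in\overline{\mathbb N}.$$

The state spaces are $S_n=\{0,\dots,n\}$ and $S_\infty=\{0,1,\dots\}$. The action sets $A(i)$ lie in a Polish space, the rates $q_n$ are conservative, and $\gamma_n$ is the initial law. Put $c_n^0=r_n$. One maximizes the lower expected average of $r_n$ over randomized Markov policies, subject to the upper expected average of $c_n^l$ being at most $d_n^l$ for $1\le l\le p$. The optimal value is $J_n^*$. The set of randomized stationary policies is $\Pi_n^s$, and "deterministic" always means deterministic stationary.

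The following conditions are Assumptions 2.1 and 3.1–3.4 of [14]. They are in force throughout.

**Assumption 2.1** There are a nondecreasing function $w\ge1$ tending to infinity, finite sets $C_n$, and positive constants $L,M,\eta$, $\rho_1\le\kappa_1$, $\rho_2\le\kappa_2$ such that, for all $n,i,j,a,l$:

(a) $\sum_j q_n(j|i,a)w^2(j)\le-\rho_1w^2(i)+\kappa_1I_{C_n}(i)$ and $\sum_jq_n(j|i,a)w^{2+\eta}(j)\le-\rho_2w^{2+\eta}(i)+\kappa_2$;

(b) $|q_n(i|i,a)|\le Lw(i)$, $|c_n^l(i,a)|\le Mw(i)$ and $\sum_i\gamma_n(i)w^2(i)<\infty$;

(c) $A(i)$ is compact, and $q_n(j|i,\cdot)$, $c_n^l(i,\cdot)$ and $\sum_jw(j)q_n(j|i,\cdot)$ are continuous;

(d) every stationary policy makes $\mathcal M_n$ irreducible.

**Assumption 2.2** For fixed $i,j,l$, we have $d_n^l\to d_\infty^l$, and $q_n(j|i,\cdot)\to q_\infty(j|i,\cdot)$ and $c_n^l(i,\cdot)\to c_\infty^l(i,\cdot)$ uniformly on $A(i)$.

**Assumption 2.3** Some policy satisfies all constraints of $\mathcal M_\infty$ strictly.

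For $\varphi\in\Pi_n^s$, let $\mu_n^\varphi$ be the invariant law, and set

$$g_n^l(\varphi)=\sum_i\mu_n^\varphi(i)\int c_n^l(i,a)\varphi(\mathrm da|i),\qquad g_n=(g_n^0,\dots,g_n^p).$$

These are the average criteria of $\varphi$. We use the following known facts.

**Lemma 2.1** *For each $n\in\overline{\mathbb N}$:*

(a) *$\|g_n\|\le B$ for a constant $B>0$ independent of $n$, and $g_n$ is continuous under statewise weak convergence of policies;*

(b) *$V_n:=g_n(\Pi_n^s)$ is compact and equals the convex hull of $\{g_n(f):f\text{ deterministic}\}$;*

(c) *if a stationary policy is strictly feasible for $\mathcal M_n$, then $J_n^*=\max\{v^0:v\in V_n,\ v^l\le d_n^l,\ 1\le l\le p\}$.*

*Moreover, there are $\theta>0$ and $\bar v\in V_\infty$ with $\bar v^l\le d_\infty^l-\theta$ for $1\le l\le p$.*

Part (a) is [14, Lemmas 3.1 and 4.1]. Part (c) and the last assertion are [14, Lemmas 3.7 and 3.5]. For (b), $V_n$ is compact and convex by [14, Lemma 3.4], and the convex hull is compact by (a). The two sets have the same support function because unconstrained problems have deterministic optimal policies [11, Theorem 3.20].

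**Definition 2.1** (i) The *number of randomizations* of a stationary policy is $\operatorname{rand}\varphi=\sum_i(|\operatorname{supp}\varphi(\cdot|i)|-1)$. For $k\ge0$, put

$$\epsilon^{[k]}(n)=\sup\{\|g_\infty(\varphi)-g_n(\varphi|_{S_n})\|:\varphi\in\Pi_\infty^s,\ \operatorname{rand}\varphi\le k\}.$$

The supremum over all of $\Pi_\infty^s$ is $\epsilon_1(n)$. Also, $\epsilon_2(n)=\max_l|d_n^l-d_\infty^l|$.

(ii) The *loss* of $\varphi\in\Pi_\infty^s$ is

$$\mathcal L(\varphi)=\max\{J_\infty^*-g_\infty^0(\varphi),\ g_\infty^1(\varphi)-d_\infty^1,\dots,g_\infty^p(\varphi)-d_\infty^p\}.$$

(iii) For finite $n$, let $\chi_n$ be the maximum of $\mu_n^f(i)/\mu_n^{f'}(i)$ over $i\in S_n$ and deterministic $f,f'$.

A policy of $\mathcal M_n$ is used in $\mathcal M_\infty$ by fixing an arbitrary action at each state outside $S_n$. Our bounds hold for every such choice.

## 3 Preliminary Results

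Fix a finite $n$ and write $\mu^\varphi=\mu_n^\varphi$. A *box* is a set $F=\prod_{i\in S_n}F_i$ of deterministic policies, where each $F_i\subseteq A(i)$ is finite and nonempty. Put $\dim F=\sum_i(|F_i|-1)$. Let $\Pi(F)$ be the set of stationary policies supported on $F_i$ at each state $i$. For $\varphi\in\Pi(F)$ and $f\in F$, put

$$\varphi[f]=\prod_{i\in S_n}\varphi(f_i|i),\qquad x^\varphi(i,a)=\mu^\varphi(i)\varphi(a|i).$$

The policy $\varphi^{i,a}$ uses action $a$ at $i$ and agrees with $\varphi$ elsewhere.

With $v(i,a)=(1,q_n(1|i,a),\dots,q_n(n|i,a))$, the occupation measures of the box form the polytope

$$P(F)=\Big\{x\ge0:\sum_{i\in S_n}\sum_{a\in F_i}x(i,a)v(i,a)=(1,0,\dots,0)\Big\}.$$

By irreducibility, $\varphi\mapsto x^\varphi$ is a bijection from $\Pi(F)$ onto $P(F)$. Define the linear map $G=(G^0,\dots,G^p)$ by $G^l(x)=\sum x(i,a)c_n^l(i,a)$, so that $G(x^\varphi)=g_n(\varphi)$.

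**Lemma 3.1** *The polytope $P(F)$ has dimension $\dim F$, and its nonempty faces are the polytopes of the sub-boxes of $F$. For $f\in F$, every real affine function $u$ on $P(F)$ has the expansion*

$$u(x)=u(x^f)+\sum_j\sum_{c\ne f_j}x(j,c)\,\partial_{j,c}u(f),\qquad \partial_{j,c}u(f)=\frac{u(x^{f^{j,c}})-u(x^f)}{\mu^{f^{j,c}}(j)}, \tag{3.1}$$

*and the coefficients of such an expansion are unique.*

**Proof** The vectors $v(j,f_j)$ form a basis of $\mathbb R^{n+1}$, since a linear relation among them is an invariant signed measure of total mass zero. Hence the $x(j,c)$ with $c\ne f_j$ are free coordinates on the solution set of the equations defining $P(F)$. A fully randomized policy gives a strictly positive solution, so $\dim P(F)=\dim F$. Faces arise by setting coordinates to zero. Evaluating at $x^f$ and $x^{f^{j,c}}$ gives the coefficients. □

A randomized stationary policy is a mixture of deterministic policies, but the weights depend on the model. The next lemma identifies them.

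**Lemma 3.2** *There are positive functions $D,\widetilde D$ on $F$ such that, for all $\varphi\in\Pi(F)$,*

$$x^\varphi=\sum_{f\in F}\frac{\varphi[f]D(f)}{D(\varphi)}x^f,\qquad g_\infty(\varphi)=\sum_{f\in F}\frac{\varphi[f]\widetilde D(f)}{\widetilde D(\varphi)}g_\infty(f), \tag{3.2}$$

*where $D(\varphi)=\sum_f\varphi[f]D(f)$ and $\widetilde D(\varphi)=\sum_f\varphi[f]\widetilde D(f)$. Moreover, $T_i(\varphi):=D(\varphi)\mu^\varphi(i)$ equals $\sum_f\varphi[f]T_i(f)$ and does not depend on $\varphi(\cdot|i)$.*

**Proof** Let $Q^\varphi$ be the generator of $\varphi$ in $\mathcal M_n$. Define $T_i(\varphi)$ as the determinant of $-Q^\varphi$ with row and column $i$ deleted, and put $D=\sum_iT_i$. By the Markov chain tree theorem, $T_i>0$ and $\mu^\varphi(i)=T_i(\varphi)/D(\varphi)$. A determinant is linear in each row, so

$$\varphi(a|i)T_i(\varphi)=\sum_{f:f_i=a}\varphi[f]T_i(f).$$

This proves all assertions about $\mathcal M_n$.

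In $\mathcal M_\infty$ the actions outside $S_n$ are fixed. For $u\notin S_n$, let $\Theta(u,\cdot)$ be the entrance law into $S_n$ from $u$, and let $N(u,u')$ be the mean time spent at $u'$ before entrance. Neither depends on $\varphi$. The process observed only while in $S_n$ is an irreducible finite model with rates

$$q_\infty(j|i,a)+\sum_{u\notin S_n}q_\infty(u|i,a)\Theta(u,j).$$

Its invariant law is $\mu_\infty^\varphi$ conditioned on $S_n$. Let $\widehat D$ be its function $D$, and put $\widetilde D(\varphi)=\widehat D(\varphi)/\mu_\infty^\varphi(S_n)$. By the first paragraph, the occupation measures $x_\infty^\varphi$ of $\mathcal M_\infty$ satisfy

$$\widetilde D(\varphi)x_\infty^\varphi=\sum_f\varphi[f]\widetilde D(f)x_\infty^f$$

at the states of $S_n$. The identity extends to $u'\notin S_n$, because

$$\mu_\infty^\varphi(u')=\sum_{i\in S_n}\sum_{a\in F_i}x_\infty^\varphi(i,a)\sum_{u\notin S_n}q_\infty(u|i,a)N(u,u').$$

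Integrating the constant $1$ and the functions $c_\infty^l$ gives the remaining assertions. □

Put $R=\widetilde D/D$ on $F$, and

$$\delta(f,f')=\frac{|R(f)-R(f')|}{R(f)+R(f')}=\tanh\frac{|\log R(f)-\log R(f')|}{2}.$$

This is a pseudometric, since $\tanh$ is increasing and subadditive on $[0,\infty)$. Applying the weights of $\mathcal M_\infty$ to the occupation measures of $\mathcal M_n$ gives the point

$$y^\varphi=\sum_f\frac{\varphi[f]\widetilde D(f)}{\widetilde D(\varphi)}x^f\in P(F).$$

Lemma 3.2 yields

$$\|g_\infty(\varphi)-G(y^\varphi)\|\le\epsilon^{[0]}(n) \tag{3.3}$$

and

$$y^\varphi(i,a)=\varphi(a|i)H_i(a),\qquad H_i(a):=\frac1{\widetilde D(\varphi)}\sum_f\varphi[f]T_i(f)R(f^{i,a}). \tag{3.4}$$

We shall also use the following *reweighting bound*. Suppose that a probability vector is multiplied by positive factors whose minimum is at least $1-\beta$ times their maximum, and is then renormalized. The new vector dominates $1-\beta$ times the old one. Hence the mean of any function changes by at most $\beta$ times the diameter of its range.

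In Lemmas 3.3–3.5, $\varepsilon$ is any positive number with $\varepsilon\ge\epsilon^{[1]}(n)$.

**Lemma 3.3** *If $f,f'\in F$ differ at one state, then $\delta(f,f')\|g_n(f)-g_n(f')\|\le4\varepsilon$.*

**Proof** Choose the policy $\varphi$ randomizing between $f$ and $f'$ for which $x^\varphi=(x^f+x^{f'})/2$. The weights in $y^\varphi$ are then proportional to $R(f)$ and $R(f')$, so

$$\|G(y^\varphi)-g_n(\varphi)\|=\tfrac12\delta(f,f')\|g_n(f)-g_n(f')\|.$$

The left side is at most $2\varepsilon$, by (3.3) and because $\operatorname{rand}\varphi=1$. □

The next lemma is the source of the square root.

**Lemma 3.4** *Let $\dim F=k\ge1$, and let $G$ be injective on $P(F)$. If $\varphi\in\Pi(F)$ and $g_n(\varphi)$ has distance at least $s>0$ from the relative boundary of $G(P(F))$, then*

$$\|g_\infty(\varphi)-g_n(\varphi)\|\le\varepsilon+\frac{16kB\varepsilon}{s}.$$

**Proof** Put $\zeta=4\varepsilon/s$. Let $f,f'\in F$ differ exactly at $i$, and let $\Delta=\|g_n(f)-g_n(f')\|>0$. The point $x^\varphi-(s/\Delta)(x^f-x^{f'})$ lies in the affine hull of $P(F)$, on which $G$ is injective. Its image has distance $s$ from $g_n(\varphi)$, so the point belongs to $P(F)$. In particular, its coordinate $(i,f_i)$ is nonnegative, which means $\mu^f(i)\le x^\varphi(i,f_i)\Delta/s$. By Lemma 3.3,

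$$\delta(f,f')\mu^f(i)\le\zeta\,\mu^\varphi(i)\varphi(f_i|i). \tag{3.5}$$

Fix $i$ and distinct $a,b\in F_i$. Since $T_i(f)R(f)=\mu^f(i)\widetilde D(f)$, inequality (3.5) gives

$$\begin{aligned}T_i(f)|R(f^{i,a})-R(f^{i,b})|&=\delta(f^{i,a},f^{i,b})\sum_{c\in\{a,b\}}\mu^{f^{i,c}}(i)\widetilde D(f^{i,c})\\&\le\zeta\mu^\varphi(i)\sum_{c\in F_i}\varphi(c|i)\widetilde D(f^{i,c}).\end{aligned}$$

Multiplying by $\varphi[f]/\widetilde D(\varphi)$ and summing over $f$, we get

$$|H_i(a)-H_i(b)|\le\zeta\mu^\varphi(i).$$

Let $\psi$ be the policy with $x^\psi=(x^\varphi+y^\varphi)/2$. By (3.4), $\psi(a|i)$ is proportional to $\varphi(a|i)(\mu^\varphi(i)+H_i(a))$. At a given state, the factors $\mu^\varphi(i)+H_i(a)$ have ratios at most $1+\zeta$. At most $k$ states have more than one action. Thus the weights of $x^\psi$ in (3.2) arise from those of $x^\varphi$ by factors whose ratios are at least $(1+\zeta)^{-k}\ge1-k\zeta$. The reweighting bound gives

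$$\|G(y^\varphi)-g_n(\varphi)\|=2\|g_n(\psi)-g_n(\varphi)\|\le4Bk\zeta.$$

Now add (3.3). □

For a policy in arbitrary position, the coefficient $\chi_n$ takes the place of $1/s$.

**Lemma 3.5** *Suppose that $|F_i|\ge2$ for at most $k$ states, where $k\ge1$. Then every $\varphi\in\Pi(F)$ satisfies*

$$\|g_\infty(\varphi)-g_n(\varphi)\|\le2^{12}k^3\,\Gamma\chi_n\varepsilon$$

*with $\Gamma=\chi_n$. If $\dim F\le k$, this also holds with $\Gamma=10^k$.*

**Proof** Fix a criterion $l$. In this proof we write $g,G,\chi$ for $g_n^l,G^l,\chi_n$, and $\psi^a$ for $\psi^{i,a}$ when $i$ is understood. By (3.2),

$$\sum_cx(j,c)\le\chi\mu^f(j)\qquad(x\in P(F),\ f\in F,\ j\in S_n). \tag{3.6}$$

On $F_i$ define the pseudometrics

$$\delta_i(a,b)=\max_{f\in F}\delta(f^a,f^b),\qquad\beta_i(a,b)=\max_{\psi\in\Pi(F)}|g(\psi^a)-g(\psi^b)|,$$

and denote their maxima by $\bar\delta_i$ and $\bar\beta_i$.

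*Step 1: reduction to one pair of actions.* By (3.4), the policy of $y^\varphi$ is obtained by reweighting each $\varphi(\cdot|i)$ with $H_i$. Also $|H_i(a)-H_i(b)|\le\bar\delta_i(H_i(a)+H_i(b))$, so $\min H_i\ge(1-2\bar\delta_i)\max H_i$.

Carry out these changes one state at a time. If $\psi$ is the current policy, then $g(\psi)$ is the mean of the $g(\psi^a)$ with weights proportional to $\psi(a|i)D(\psi^a)$. The reweighting bound gives

$$|G(y^\varphi)-g(\varphi)|\le2\sum_i\bar\delta_i\bar\beta_i. \tag{3.7}$$

We also have

$$\bar\delta_i\bar\beta_i\le8\max_{a,b}\delta_i(a,b)\beta_i(a,b). \tag{3.8}$$

Indeed, let $a,b$ attain $\bar\delta_i$. If $\beta_i(a,b)\ge\bar\beta_i/4$, then (3.8) holds. Otherwise choose $c$ with $\beta_i(a,c)\ge\bar\beta_i/2$. Then $\beta_i(b,c)\ge\bar\beta_i/4$, and one of $\delta_i(a,c),\delta_i(b,c)$ is at least $\bar\delta_i/2$.

From now on fix $i,a,b$ with $\delta_*:=\delta_i(a,b)>0$, and put

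$$\lambda=16k\varepsilon/\delta_*,\qquad U=4k\chi\lambda.$$

*Step 2: for every $f\in F$ there is an affine function $u_f$ on $P(F)$ such that*

$$|u_f|\le U,\qquad u_f(x^{f^b})-u_f(x^{f^a})=g(f^b)-g(f^a). \tag{3.9}$$

Start with $h\in F$ such that $\delta(h^a,h^b)=\delta_*$. Whenever replacing $h_j$ by $f_j$ at some $j\ne i$ changes both $g(h^a)$ and $g(h^b)$ by more than $\lambda$, make that replacement. There are fewer than $k$ replacements. By Lemma 3.3, each lowers $\delta(h^a,h^b)$ by at most $8\varepsilon/\lambda$. So the final $h$ satisfies $\delta(h^a,h^b)\ge\delta_*/2$, and Lemma 3.3 gives $|g(h^a)-g(h^b)|\le\lambda$.

Let $I=\{j\ne i:h_j\ne f_j\}$ and

$$u_f(x)=x(i,b)\,\partial_{i,b}G(h^a)+\sum_{j\in I}x(j,f_j)\,\partial_{j,f_j}G(h^a).$$

By (3.1), $u_f=G-g(h^a)$ at $x^{f^a}$ and at $x^{f^b}$. This gives the identity in (3.9).

By (3.6), the first term of $u_f$ has modulus at most $\chi\lambda$. For $j\in I$, the stopping rule and (3.6) show that

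$$x(j,f_j)\min\{|\partial_{j,f_j}G(h^a)|,\ |\partial_{j,f_j}G(h^b)|\}\le\chi\lambda.$$

To compare the two coefficients, let $e(x)=x(i,a)$ and $m=\mu^{h^a}(i)$. Expand $G$ at $h^b$, and substitute the expansion of $e$ at $h^a$. Uniqueness in (3.1) gives, for $j\ne i$,

$$\partial_{j,c}G(h^a)=\partial_{j,c}G(h^b)+\partial_{i,a}G(h^b)\,\partial_{j,c}e(h^a),\qquad\text{where }|\partial_{i,a}G(h^b)|\le\lambda/m.$$

Consider the terms $x(j,c)\partial_{j,c}e(h^a)$ in the expansion of $e$. Since $e\ge0$ and $e(x^{h^a})=m$, formulas (3.1) and (3.6) show that the negative terms at any one state sum to at least $-\chi m$. All terms together sum to $e(x)-m\le\chi m$. Their absolute values therefore sum to at most $(2k+1)\chi m$. It follows that

$$|u_f|\le k\chi\lambda+(2k+1)\chi\lambda\le U.$$

*Step 3: a multilinear identity.* For affine $u$ and $\psi\in\Pi(F)$, put

$$W_u(\psi)=\frac{D(\psi^a)}{\mu^{\psi^b}(i)}\big(u(x^{\psi^b})-u(x^{\psi^a})\big).$$

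We claim that

$$W_u(\psi)=\sum_f\psi[f]W_u(f). \tag{3.10}$$

Since $\sum x(j,c)=1$, we can write $u(x)=\sum x(j,c)u(j,c)$. Form the square matrix with rows $\sum_c\psi^a(c|j)(v(j,c),u(j,c))$ for $j\in S_n$, followed by the row $(v(i,b),u(i,b))$. Its leading minor of order $n+1$ is $(-1)^nD(\psi^a)$. This follows by expanding along the first column, because all cofactors in a row of a generator are equal.

Combine the rows with weights $\mu^{\psi^b}$, using the last row for state $i$. Then subtract the combination of the first $n+1$ rows with weights $\mu^{\psi^a}$. The result is $(0,\dots,0,u(x^{\psi^b})-u(x^{\psi^a}))$, and the last row has coefficient $\mu^{\psi^b}(i)$. Hence the determinant is $(-1)^nW_u(\psi)$. Linearity in the rows proves (3.10).

*Step 4: $\beta_i(a,b)\le2U\Gamma$.* By (3.9) and (3.10),

$$g(\psi^b)-g(\psi^a)=\frac{\mu^{\psi^b}(i)}{D(\psi^a)}\sum_f\psi[f]W_{u_f}(f). \tag{3.11}$$

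We have $|W_{u_f}(f)|\le2UD(f^a)/\mu^{f^b}(i)$ and $\sum_f\psi[f]D(f^a)=D(\psi^a)$. With (3.6), this proves the claim for $\Gamma=\chi$.

Now let $\dim F\le k$, so that $|F|\le2^k$. Fix $f$. The inequality

$$|W_{u_f}(\psi)|\le2U\,D(\psi^a)D(\psi^b)/T_i(\psi)$$

is homogeneous of degree one in each $\psi(\cdot|j)$, $j\ne i$. It therefore holds for unnormalized weights too, when the four functions are extended multilinearly.

Let $Z_0=\{j\ne i:|F_j|\ge2\}$. For $Z\subseteq Z_0$, obtain $\psi_Z$ from $\psi$ by doubling $\psi(f_j|j)$ for each $j\in Z$. Then $D(\psi_Z^c)\le2^{|Z|}D(\psi^c)$ for $c=a,b$, and $T_i(\psi_Z)\ge T_i(\psi)$. By multilinearity,

$$\prod_{j\ne i}\psi(f_j|j)\,|W_{u_f}(f)|=\Big|\sum_{Z\subseteq Z_0}(-1)^{|Z|}W_{u_f}(\psi_Z)\Big|\le2U\,5^k\frac{D(\psi^a)}{\mu^{\psi^b}(i)}.$$

Inserting this in (3.11) proves the claim for $\Gamma=10^k$.

Thus $\delta_i(a,b)\beta_i(a,b)\le128k^2\Gamma\chi\varepsilon$ for every pair $a,b$. Combining this with (3.8), (3.7) and (3.3) gives the bound $2^{11}k^3\Gamma\chi\varepsilon+\varepsilon$. □

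We turn to the lower bounds. In the queue below, an excursion from state $1$ can reach the truncation level and come back only by passing every controlled state in both directions. A single deterministic decision prevents this.

**Example 3.1** Let $p\ge1$, $n=p+1$, $0<\sigma\le1/(100p)$ and $0<\tau\le1/3$. Put $A(i)=\{0,1\}$ for $1\le i\le p$ and $A(i)=\{0\}$ otherwise. The model $\mathcal M_\infty'$ has the following transitions, where rates with the same target are added.

- Every state $i\ge1$ jumps to $0$ at rate $1$.
- State $0$ jumps to $1$ at rate $1$, and to each of $2,\dots,n$ at rate $\sigma$.
- A state $1\le i\le p$ jumps at rate $1$ to $i+1$ under action $1$, and to $i-1$ under action $0$.
- State $n$ jumps to $n-1$ at rate $1$ and to $n+1$ at rate $3\tau$.
- Every state $i>n$ jumps to $i+1$ at rate $1$.

The model $\mathcal M_\infty''$ has one more transition, from $n+1$ to $n$ at rate $1$. Both models start at $0$ and have

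$$c^1(i,a)=I_{\{0\}}(i),\qquad c^l(i,a)=I_{\{0\}}(i)+\sigma(2a-1)I_{\{l\}}(i)\quad(2\le l\le p),$$

$$r=\frac1p\sum_{l=1}^pc^l,\qquad d^1=\dots=d^p=\frac47.$$

The finite models are obtained by deleting the transitions that leave the finite state space and keeping all other data. At level $n$ the two sequences have the same model $\mathcal M_n$.

**Lemma 3.6** *Both sequences of Example 3.1 satisfy Assumptions 2.1–2.3, with constants depending only on $p$, and with $B=1$ and $\theta=1/14$. Put $a_p=240^{-p}/(216p)$.*

(a) *For both sequences, $\epsilon^{[p-1]}(n)\le21p\sigma\tau$, $\epsilon_1(n)\le7\tau$ and $\chi_n\le6/\sigma$.*

(b) *Every stationary policy has loss at least $a_p\min\{\sigma,\tau\}$ in one of $\mathcal M_\infty'$ and $\mathcal M_\infty''$. For $p=1$ this bound can be replaced by $a_1\tau$.*

(c) *For both sequences, $\epsilon^{[p]}(n)\ge a_p\tau$, and every optimal stationary policy of $\mathcal M_n$ has loss at least $a_p\tau$.*

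**Proof** Take $w(i)=i+1$ and $\eta=1$. For $b\in\{2,3\}$ and $i\ge1$, the drift of $w^b$ at $i$ is at most

$$1-w^b(i)+\big(w^b(i+1)-w^b(i)\big),$$

which is at most $-w^b(i)/2$ for $i\ge6$. At the remaining states the drift is bounded in terms of $p$. Irreducibility holds because $0$ leads directly to $1,\dots,n$, higher states are reached through $n$, and every state leads to $0$. The rest of Assumptions 2.1 and 2.2, and the bound $B=1$, are immediate. Assumption 2.3 is checked below.

*Balance equations.* A stationary policy is described by $\alpha_i=\varphi(1|i)$, $1\le i\le n$, with $\alpha_n=0$. Let $\mu$ be its invariant law in one of the three models, and put $z_i=\mu(i)/\mu(0)$. In $\mathcal M_\infty''$ we have $z_{n+1}=\tau z_n$. Hence $z=(z_1,\dots,z_n)^\top$ solves

$$K_tz=(1,\sigma,\dots,\sigma)^\top, \tag{3.12}$$

where $t=0,3\tau,2\tau$ for $\mathcal M_n,\mathcal M_\infty',\mathcal M_\infty''$, respectively. The matrix $K_t$ is tridiagonal, with diagonal $(2,\dots,2,2+t)$ and

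$$K_t(i,i+1)=-(1-\alpha_{i+1}),\qquad K_t(i+1,i)=-\alpha_i.$$

Its off-diagonal entries are nonpositive and its column sums are at least $1$. So $K_t^{-1}$ has $\ell^1$ operator norm at most $1$, and the leading minors of $K_t$ are positive. Their three-term recursion gives $\det K_t\le3\cdot2^p$.

Write $z(t)$ for the solution and $m_t=\mu(0)$. From (3.12) and the balance equation at $0$,

$$\|z\|_1\le2,\qquad z_1\ge\frac12,\qquad z_{i+1}\ge\frac{\alpha_iz_i}3,\qquad\frac1{m_t}=2+p\sigma-(1-\alpha_1)z_1. \tag{3.13}$$

In particular $m_t\ge1/3$. The average costs are

$$g^1=m_t,\qquad g^l=m_t+\sigma(2\alpha_l-1)m_tz_l\quad(2\le l\le p). \tag{3.14}$$

Subtracting two instances of (3.12) gives

$$z(t)-z(t')=(t'-t)\,z_n(t')\,K_t^{-1}(0,\dots,0,1)^\top. \tag{3.15}$$

Cramer's rule for the first entry, together with (3.13), now yields

$$\frac1{m_{t'}}-\frac1{m_t}=(t'-t)\,z_n(t')\,\frac{\prod_{i=1}^n(1-\alpha_i)}{\det K_t}. \tag{3.16}$$

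*Proof of (a).* By (3.13) and (3.15), every policy satisfies $\|z(t)-z(0)\|_1\le6\tau$ and $|m_t-m_0|\le6\tau$. Thus $|m_tz_l(t)-m_0z_l(0)|\le18\tau$. By (3.14), the discrepancy in any criterion is at most

$$|m_t-m_0|+18\sigma\tau\le7\tau.$$

If $\operatorname{rand}\varphi\le p-1$, then $\alpha_i\in\{0,1\}$ for some $i\le p$. If $\alpha_i=1$, then $m_t=m_0$ by (3.16). If $\alpha_i=0$, adding rows $i+1,\dots,n$ of (3.12) gives $z_n\le p\sigma$, and (3.15) gives $|m_t-m_0|\le3p\sigma\tau$. Hence $\epsilon^{[p-1]}(n)\le21p\sigma\tau$.

Finally, (3.12) with $t=0$ shows that all stationary probabilities in $\mathcal M_n$ are at least $\sigma/6$. So $\chi_n\le6/\sigma$.

*Nearly optimal policies.* Take $\alpha_2=\dots=\alpha_p=1/2$, so that every criterion equals $m_t$. For $\alpha_1=1$ we have $m_t\le1/2$, which gives Assumption 2.3 with $\theta=1/14$. For $\alpha_1=0$ we have $m_t>4/7$. Some intermediate value therefore gives $m_t=4/7$. Since $g^0$ is the mean of $g^1,\dots,g^p$, all three models have optimal value $4/7$.

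Suppose that a policy has loss at most $\lambda$ in one of the three models, with loss in $\mathcal M_n$ defined as in Definition 2.1. Each $g^l-4/7$ is at most $\lambda$, and their mean is at least $-\lambda$. Thus

$$|g^l-4/7|\le2p\lambda\qquad(1\le l\le p). \tag{3.17}$$

Suppose further that

$$\lambda\le\frac1{200p},\qquad\text{and, if }p\ge2,\quad\lambda\le\frac{12^{-p}\sigma}{8p}. \tag{3.18}$$

Then $|m_t-4/7|\le1/100$, and (3.13) gives $1/5\le(1-\alpha_1)z_1\le1/3$. Hence $1/3\le\alpha_1\le9/10$.

If $2\le l\le p$ and $\alpha_1,\dots,\alpha_{l-1}\ge1/4$, then $m_tz_l\ge12^{-p}$ by (3.13). Formulas (3.14), (3.17) and (3.18) then give $|2\alpha_l-1|\le1/2$. By induction, $1/4\le\alpha_i\le9/10$ for all $i\le p$.

For such a policy, $z_n\ge12^{-p}/2$ in all three models. By (3.16), any distinct $t,t'\in\{0,2\tau,3\tau\}$ satisfy

$$|m_t-m_{t'}|\ge\frac19\cdot\tau\cdot\frac{12^{-p}}2\cdot\frac{10^{-p}}{3\cdot2^p}=4pa_p\tau. \tag{3.19}$$

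*Proof of (b).* Suppose that both losses are at most some $\lambda$ smaller than the stated bound. Then (3.18) holds. By (3.17), $|m_{2\tau}-m_{3\tau}|\le4p\lambda<4pa_p\tau$, which contradicts (3.19).

*Proof of (c).* An optimal stationary policy of $\mathcal M_n$ has $\lambda=0$ in that model. So $m_0=4/7$ and (3.19) holds. This gives $|m_t-4/7|\ge4pa_p\tau$ in either infinite model. The policy has $p$ randomizations, which proves the bound on $\epsilon^{[p]}(n)$. Inequality (3.17) gives the bound on its loss. □

## 4 The Main Results

**Theorem 4.1** *Under Assumptions 2.1–2.3, let $\epsilon^{[0]}(n)+\epsilon_2(n)<\theta$, and put*

$$E_n=\Big(1+\frac{2B}\theta\Big)\big(\epsilon^{[0]}(n)+\epsilon_2(n)\big).$$

(a) *$|J_n^*-J_\infty^*|\le E_n$.*

(b) *$\mathcal M_n$ has an optimal stationary policy $\varphi_n^*$ with at most $p$ randomizations. Every such policy satisfies $\mathcal L(\varphi_n^*)\le E_n+\epsilon^{[p]}(n)$.*

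(c) *For every positive $\varepsilon\ge\epsilon^{[1]}(n)$ there is $\widehat\varphi_n\in\Pi_n^s$, constructed from $\mathcal M_n$, $B$ and $\varepsilon$ alone, such that*

$$\mathcal L(\widehat\varphi_n)\le E_n+\varepsilon+8p\sqrt{B\varepsilon}.$$

**Proof** (a) By Lemma 2.1(b), the Hausdorff distance between $V_n$ and $V_\infty$ is at most $\epsilon^{[0]}(n)$. In particular, a point of $V_n$ nearest to $\bar v$ is strictly feasible for $\mathcal M_n$. Put $\lambda=(\epsilon^{[0]}(n)+\epsilon_2(n))/\theta$.

If $v\in V_\infty$ is optimal, then $(1-\lambda)v+\lambda\bar v$ has slack at least $\lambda\theta$ in every constraint. A nearest point of $V_n$ is thus feasible for $\mathcal M_n$, and

$$J_n^*\ge J_\infty^*-2B\lambda-\epsilon^{[0]}(n).$$

Conversely, let $v\in V_\infty$ be nearest to an optimal point of $V_n$. It violates the constraints of $\mathcal M_\infty$ by at most $\lambda\theta$, so $(1-\lambda)v+\lambda\bar v$ is feasible. This gives the same inequality with $J_n^*$ and $J_\infty^*$ interchanged.

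(b) An optimal point of $V_n$ is a finite convex combination of vectors $g_n(f)$, so it belongs to $G(P(F))$ for some box $F$. Maximize $G^0$ over $P(F)$ under the $p$ constraints. An optimal extreme point lies in a face of $P(F)$ of dimension at most $p$. By Lemma 3.1, its policy has at most $p$ randomizations.

By (a) and $\epsilon_2(n)\le E_n$, every stationary policy $\varphi$ satisfies

$$\mathcal L(\varphi)\le E_n+\|g_\infty(\varphi)-g_n(\varphi_n^*)\|. \tag{4.1}$$

Taking $\varphi=\varphi_n^*$ proves (b).

(c) Let $s=4\sqrt{B\varepsilon}$. Start from $x=x^{\varphi_n^*}$, and always let $F$ be the smallest box supporting $x$. While $\dim F\ge1$, do the following.

- If $G$ is not injective on $P(F)$, move $x$ to the relative boundary of $P(F)$ along a direction that leaves $G(x)$ unchanged.
- If $G$ is injective and $G(x)$ has distance less than $s$ from the relative boundary of $G(P(F))$, move $x$ to the preimage of a nearest boundary point.
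- Otherwise stop.

Every move lowers $\dim F$, so there are at most $p$ moves. The policy $\widehat\varphi_n$ of the final point therefore satisfies $\|g_n(\widehat\varphi_n)-g_n(\varphi_n^*)\|\le ps$. Either it is deterministic, or Lemma 3.4 applies to it with $k\le p$. In both cases

$$\|g_\infty(\widehat\varphi_n)-g_n(\varphi_n^*)\|\le ps+\varepsilon+\frac{16pB\varepsilon}s=\varepsilon+8p\sqrt{B\varepsilon},$$

and (4.1) gives (c). □

We now show that no way of choosing a stationary policy improves these orders. Let $\mathcal C_{p,k}(\varepsilon)$ be the class of pairs $(\mathcal M_n,\mathcal M_\infty)$, with $n$ finite but arbitrary, that come from a sequence with $p$ constraints satisfying Assumptions 2.1–2.3 and have

$$B=1,\qquad\theta=1/14,\qquad\epsilon_2(n)=0,\qquad\epsilon^{[k]}(n)\le\varepsilon.$$

A *rule* assigns a stationary policy on $S_\infty$ to the data $\mathcal M_n$ and $(A(i),i\in S_\infty)$. It may depend on $p,k,\varepsilon$. Let $\mathcal R_{p,k}(\varepsilon)$ be the infimum over rules of the supremum of the loss over $\mathcal C_{p,k}(\varepsilon)$.

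**Theorem 4.2** *For every $p\ge1$ there is $b_p>0$ such that, for $0<\varepsilon<1/14$,*

$$\begin{aligned}b_p&\le\mathcal R_{p,k}(\varepsilon)\le2&&\text{if }k=0,\\ b_p\sqrt\varepsilon&\le\mathcal R_{p,k}(\varepsilon)\le38p\sqrt\varepsilon&&\text{if }1\le k<p,\\ b_p\varepsilon&\le\mathcal R_{p,k}(\varepsilon)\le30\varepsilon&&\text{if }k\ge p.\end{aligned}$$

*The lower bounds already hold for truncations of models with at most two actions per state and total jump rates at most $3$. They remain valid if the rule is also given all data of $\mathcal M_\infty$ at the states of $S_n$.*

**Proof** Since $B=1$ and the problem is feasible, no loss exceeds $2$. The other upper bounds follow from Theorem 4.1(b),(c), because $E_n\le29\varepsilon$.

For the lower bounds, take $b_p=a_p/(100p)$. The two infinite models of Example 3.1 have the same action sets, the same data at the states of $S_n$, and the same truncation $\mathcal M_n$. A rule therefore returns the same policy for both. We apply Lemma 3.6(a),(b) with three choices of parameters.

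If $1\le k<p$, take $\sigma=\tau=\sqrt\varepsilon/(100p)$. Then $\epsilon^{[k]}(n)\le21p\sigma\tau\le\varepsilon$, and one of the two losses is at least $b_p\sqrt\varepsilon$.

If $k\ge p$, take $\sigma=1/(100p)$ and $\tau=\varepsilon/(100p)$. Then $\epsilon^{[k]}(n)\le7\tau\le\varepsilon$, and one of the losses is at least $b_p\varepsilon$.

If $k=0$, use the example with one constraint, $\sigma=\varepsilon/100$ and $\tau=1/3$, and repeat that constraint $p$ times. Then $\epsilon^{[0]}(n)\le\varepsilon$, and one of the losses is at least $a_1/3\ge b_p$. □

The last theorem concerns exactly optimal policies of the finite models, which are the policies considered in [14, Theorem 4.2].

**Theorem 4.3** (a) *Under Assumptions 2.1–2.3, for all finite $n$ and all $k\ge1$,*

$$\epsilon^{[k]}(n)\le2^{12}k^3\,10^k\,\chi_n\,\epsilon^{[1]}(n),\qquad\epsilon_1(n)\le2^{12}(n+1)^3\chi_n^2\,\epsilon^{[1]}(n).$$

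*In particular, $\epsilon^{[1]}(n)=0$ implies $\epsilon_1(n)=0$.*

(b) *For every $p\ge1$ and $0<\varepsilon<1/14$, there is a pair in $\mathcal C_{p,p-1}(\varepsilon)$ with $\chi_n\le600p/\varepsilon$ and $\epsilon^{[p]}(n)\ge b_p$, for which every optimal stationary policy of $\mathcal M_n$ has loss at least $b_p$.*

**Proof** (a) Fix $\varphi\in\Pi_\infty^s$. Apply Lemma 2.1(b) to the infinite model in which the mixed action $\varphi(\cdot|i)$ is the only action at each $i\in S_n$. That part of the lemma uses only Assumption 2.1, which this model inherits. It shows that $g_\infty(\varphi)$ is a convex combination of the criteria of policies that equal $\varphi$ on $S_n$ and are deterministic elsewhere. So it suffices to consider such policies.

The first inequality now follows from Lemma 3.5 with $\Gamma=10^k$, on letting $\varepsilon\downarrow\epsilon^{[1]}(n)$. For the second, Lemma 3.5 with $k=n+1$ and $\Gamma=\chi_n$ covers all policies with finite supports. These are weakly dense, and the criteria are continuous by Lemma 2.1(a).

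(b) Apply Lemma 3.6(a),(c) with $\sigma=\varepsilon/(100p)$ and $\tau=1/3$. □

For $p\ge2$, the pairs in (b) satisfy

$$\epsilon^{[p]}(n)\ge\frac{b_p}{600p}\,\chi_n\,\epsilon^{[p-1]}(n),$$

and (a) forces $\chi_n\to\infty$ as $\varepsilon\to0$. Hence the factor $\chi_n$ in the first inequality of (a), with $k=p$, cannot be replaced by $o(\chi_n)$. This remains so if $\epsilon^{[1]}(n)$ is replaced by $\epsilon^{[p-1]}(n)$. Part (b) also shows that the rounding in Theorem 4.1(c) cannot be omitted.

Finally, we show that Theorem 4.1 improves (1.1) for a fixed model as $n\to\infty$.

**Example 4.1** Fix $0<\varsigma<1/16$. State $0$ has one action and jumps to $1$ at rate $1$. For $i\ge1$, let $A(i)=\{\varsigma,1-\varsigma\}$. Under action $a$, state $i$ jumps to $i+1$ at rate $a$, to $i-1$ at rate $1-a$, and to $0$ at rate $1$. Let $r=c^l=I_{\{0\}}$ and $d^l=4/7$, start at $0$, and truncate as before. Assumptions 2.1 and 2.2 follow as in Lemma 3.6.

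Let $\alpha_i$ be the mean action at $i$. System (3.12) holds with $\sigma=0$, with $t=-\alpha_n$ for $\mathcal M_n$, and with $t'=-v\alpha_n$ for $\mathcal M_\infty$, where

$$v=\frac{(1-\alpha_{n+1})z_{n+1}}{\alpha_nz_n}.$$

The flow balance $\alpha_nz_n=(1-\alpha_{n+1})z_{n+1}+\sum_{j>n}z_j$ gives $v\le1/2$. The column sums of $K_t$ and $K_{t'}$ are still at least $1$. So $z_1\le1$, and both determinants lie in $[1,2^n]$. Taking $\alpha_1=1-\varsigma$ gives $1/m_{t'}\ge2-\varsigma>7/4$, so Assumption 2.3 holds.

Cramer's rule gives $z_n(t')=\prod_{i<n}\alpha_i/\det K_{t'}$, and (3.16) becomes

$$\frac1{m_{t'}}-\frac1{m_t}=\frac{(1-v)\prod_{i=1}^n\alpha_i(1-\alpha_i)}{\det K_t\,\det K_{t'}}.$$

Here $1/2\le m_t,m_{t'}\le1$, and each deterministic decision contributes a factor at most $\varsigma$ to the product. Taking all $\alpha_i=1/2$ for the lower bound, we obtain

$$\epsilon^{[k]}(n)\le\varsigma^{\,n-k},\qquad\epsilon_1(n)\ge16^{-n}/8.$$

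Thus Theorem 4.1 bounds both the value error and the loss of $\varphi_n^*$ by $O(\varsigma^n)$. The right side of (1.1) is at least $16^{-n}/8$, however small $\varsigma$ is.

**Remark 4.1** The lower bounds in Theorems 4.2 and 4.3 are worst-case statements: the models depend on $\varepsilon$, while the constants in the assumptions do not. We have not optimized the dependence on $p$. The bounds concern stationary policies only. Time-sharing policies [3] combine deterministic policies with weights that do not depend on the model, and our lower bounds do not apply to them.

## References

[1] E. Altman, Constrained Markov Decision Processes, Chapman & Hall/CRC, Boca Raton, FL, 1999.

[2] E. Altman and A. Shwartz, Sensitivity of constrained Markov decision processes, *Ann. Oper. Res.*, **32**(1991), 1-22.

[3] E. Altman and A. Shwartz, Time-sharing policies for controlled Markov chains, *Oper. Res.*, **41**(1993), 1116-1124.

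[4] J. Alvarez-Mena and O. Hernández-Lerma, Convergence of the optimal values of constrained Markov control processes, *Math. Methods Oper. Res.*, **55**(2002), 461-484.

[5] V. Anantharam and P. Tsoucas, A proof of the Markov chain tree theorem, *Statist. Probab. Lett.*, **8**(1989), 189-192.

[6] C. Dann, Y. Mansour and M. Mohri, Theoretical foundations and effective algorithms for policy-aware simulator learning, arXiv:2605.29032, 2026.

[7] F. Dufour and T. Prieto-Rumeau, Finite linear programming approximations of constrained discounted Markov decision processes, *SIAM J. Control Optim.*, **51**(2013), 1298-1324.

[8] C. Grimm, A. Barreto, G. Farquhar, D. Silver and S. Singh, Proper value equivalence, *Advances in Neural Information Processing Systems*, **34**(2021); arXiv:2106.10316.

[9] X.P. Guo and W.Z. Zhang, Convergence of controlled models and finite-state approximation for discounted continuous-time Markov decision processes with constraints, *European J. Oper. Res.*, **238**(2014), 486-496.

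[10] S. Kiefer and Q. Tang, Comparing labelled Markov decision processes, arXiv:2009.11643, 2020.

[11] T. Prieto-Rumeau and O. Hernández-Lerma, Selected Topics on Continuous-Time Controlled Markov Chains and Markov Games, World Scientific, 2012.

[12] K.W. Ross, Randomized and past-dependent policies for Markov decision processes with multiple constraints, *Oper. Res.*, **37**(1989), 474-477.

[13] N. Saldi, Finite-state approximations to discounted and average cost constrained Markov decision processes, *IEEE Trans. Automat. Control*, **64**(2019), 2681-2696.

[14] W.Z. Zhang and X.Z. Xiong, Convergence of controlled models for continuous-time Markov decision processes with constrained average criteria, *Ann. of Appl. Math.*, **35**(2019), 449-464.
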